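\documentclass{aa}
\usepackage{natbib}
\usepackage{amsmath,amssymb}
\bibpunct{(}{)}{;}{a}{}{,}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\pf}{\noindent\textit{Proof.}\ }
\newcommand{\done}{\hfill$\square$\medskip}
\newcommand{\Nd}{N_{\rm d}}
\newcommand{\Nr}{N_{\rm r}}
\newcommand{\Mr}{M_{\rm r}}
\newcommand{\Ms}{M_{\rm s}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Var}{\mathop{\rm Var}}
\newcommand{\xLS}{\hat\xi_{\rm LS}}
\newcommand{\tdr}{\widetilde{dr}}
\newcommand{\trr}{\widetilde{rr}}

\begin{document}

\title{Estimating the galaxy two-point correlation function using a random
catalog in near-linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\abstract{Most of the work in measuring a galaxy correlation function is
spent on pairs that involve the random catalog. Splitting that catalog
lowers the work, but the product of the work and the added variance still
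grows as the square of the number $\Nd$ of galaxies. We show that this
product can be made linear in $\Nd$, up to logarithms. For radial bins and
any bounded survey window, we compute the data--random and random--random
terms of a catalog of $\Nr$ random points in $O(\Nr\log^5\Nr)$ operations,
with an error that is asymptotically negligible next to the noise of the
catalog itself. The resulting estimator has the variance of the unsplit
Landy--Szalay estimator. Long wavelengths are summed in full. Short
wavelengths matter only through a single number per bin, which we estimate
from a sample of Fourier modes. We prove that no method that draws points
from the window or evaluates it can improve the worst-case relation between
cost and variance by more than the logarithmic factor. A simpler, unbiased
method attains the same relation for bins of general shape when
$\Nr\gg\Nd^{3/2}$.}

\keywords{large-scale structure of Universe -- Methods: statistical --
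Methods: data analysis}

\titlerunning{Two-point correlation function in near-linear time}
\authorrunning{}
\maketitle

\section{Introduction}

Redshift surveys constrain cosmology largely through the two-point
correlation function $\xi$, which carries the baryon acoustic feature
\citep{E05} and the redshift-space distortions \citep{K87}. To measure it,
a data catalog $D$ of $\Nd$ galaxies is compared with a random catalog $R$
of $\Nr=\Mr\Nd$ points drawn from the survey window. Let $dd$, $dr$, and
$rr$ be the fractions of data--data, data--random, and random--random pairs
that fall in a separation bin. The estimator of
\citet[hereafter LS]{LS93} is
\begin{equation}
 \xLS=\frac{dd-2\,dr+rr}{rr}. \label{eq:LS}
\end{equation}

\citet[hereafter K19]{K19} studied the effect of splitting $R$ into $\Ms$
parts for the $rr$ count. To second order in the count fluctuations, and
for weak clustering, the random catalog then adds a variance $vp$, where
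$p$ is the Poisson variance of the data and $v=2/\Mr+\Ms/\Mr^2$. The best
choice at fixed cost is $\Ms=\Mr$ \citep[see also][]{SE15}. If a fraction
$f$ of all pairs must be visited, the work $W$ spent on $dr$ and $rr$ then
satisfies
\begin{equation}
 v=\frac{3}{\Mr},\qquad W=\tfrac32f\Nd^2\Mr,\qquad vW=\tfrac92f\Nd^2 .
 \label{eq:split}
\end{equation}
This option remains in use for Euclid \citep{L26}.

Later work has replaced $R$ by more regular point sets: glasses
\citep{DK21,S23} and low-discrepancy sequences \citep{Ke22}. These require
the window function itself, and they still sum over pairs. Their measured
errors fall about as the inverse of the number of points, and at that rate
an error below the Poisson level $1/\Nd$ still takes of order $\Nd^2$ pair
operations. Analytic counts \citep{De18,BT21,He21} require a separable or
simple window. For exact counting, the best worst-case bounds known to us
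come from range searching \citep{AMS13,AAEZ21} and are of order $N^{3/2}$
for $N$ points and one radius.

Fast Fourier transform (FFT) methods \citep{Sz05,SE16,F26} have near-linear
cost, but discard structure below the mesh scale. With $T$ modes, the bound
on the resulting error in $rr$ for a general window is only $O(T^{-2/3})$
(Sect.~\ref{sec:waves}), far above $1/\Nr$ when $T\sim\Nr$. If all three
counts are smoothed alike, the window part of this error cancels, but one
then measures a smoothed bin.

Here we keep the sharp bins of Eq.~\eqref{eq:LS} and replace
Eq.~\eqref{eq:split}, for radial bins, by
\begin{equation}
 \begin{gathered}
 v=\Bigl(\frac{2}{\Mr}+\frac1{\Mr^2}\Bigr)\,[1+o(1)],\qquad
 W=O(\Nr\log^5\Nr),\\
 vW=O(\Nd\log^5\Nr).
 \end{gathered} \label{eq:new}
\end{equation}
The variance is that of the unsplit estimator, and the cost loses a factor
$f\Nd$, up to logarithms. We use only the random catalog, assume no
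smoothness of the window, and make no expansion in the count fluctuations.
We also prove a lower bound $vW\geq c\Nd$. It covers methods that evaluate
the window as well as those that sample it.

Several of our tools are borrowed. Finding large Fourier modes by hashing
and taking medians comes from sketching and the sparse FFT
\citep{CCF02,HIKP12}, and hashing with random slices from \citet{WPP17}.
Sampling the modes of a kernel goes back at least to \citet{RR07}, and we
combine it with the difference estimator of survey sampling \citep{SSW92}.
The lower bound adapts the random-sign argument of \citet{B59}.

Section~\ref{sec:theory} sets up the problem and isolates the part that a
mesh misses. Section~\ref{sec:modes} gives the estimator, its variance,
and its optimality. Section~\ref{sec:bins} treats other bin shapes, and
Sect.~\ref{sec:concl} concludes. The longer derivations are in the
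appendices.

\section{Theoretical results: variance of the counts}
\label{sec:theory}

\subsection{General setting}

We choose units so that the survey lies in $[0,\frac12]^3$ and all bins lie
at separations below $\frac12$. We may then work on the unit torus. The
window is a probability density $w$, with measure $\mu$, and we assume only
that $w\leq\rho$ for a known $\rho$. The random points are independent
draws from $w$, independent of $D$. We take $\Nr\geq\Nd\geq100$, abbreviate
$N=\Nr$, and write $e(t)={\rm e}^{2\pi{\rm i}t}$. Hats on functions denote
Fourier coefficients, so that
\begin{equation}
 \sum_{k\in\mathbb Z^3}|\hat w_k|^2=\int w^2\leq\rho . \label{eq:pars}
\end{equation}

Let $\nu(\phi)$ be the average of a function $\phi$ over the galaxies. Our
assumption on their clustering is that, for some $S$ and all bounded
$\phi$,
\begin{equation}
 \E|\nu(\phi)-\mu(\phi)|^2\leq\frac{S}{\Nd}\,\mu(|\phi|^2). \label{eq:H}
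\end{equation}
Unclustered data, meaning independent draws from $w$, have $S=1$. If each
galaxy has density $w$ and each pair has density $w(x)w(y)[1+\xi(x,y)]$,
one may take $S=1+\Nd\|\xi\|$, with the operator norm on $L^2(\mu)$. This
is roughly one plus the number density times the peak of the power
spectrum. Nothing is assumed about higher-order correlations.

A bin is described by its indicator $\Theta$, which is an even function.
Put
\[
 G=\mu(\Theta*w),\qquad G^{\rm t}=\mu\bigl((\Theta*w)^2\bigr),
\]
and assume $0<G<1$. An infinite random catalog would give
\[
 \xi_\infty=X_\infty/G,\qquad X_\infty=dd-2\nu(\Theta*w)+G .
\]
Because $rr$ can vanish, Eq.~\eqref{eq:LS} has no finite variance as it
stands. We therefore replace its denominator by $d=\max(rr,G_*)$, for a
fixed $0<G_*\leq G/2$. This changes the estimate only with exponentially
small probability.

Cost is counted in operations on real numbers. An elementary function, a
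random number, and a random point each cost one unit.

\subsection{The standard Landy--Szalay estimator}

Define the centered kernel
\[
 \Theta_{\rm c}(x,y)=\Theta(x-y)-(\Theta*w)(x)-(\Theta*w)(y)+G .
\]
It has mean zero in each argument and mean square
$\sigma^2=G-2G^{\rm t}+G^2$. We have $\sigma>0$, since a function
$a(x)+a(y)$ with values in $\{0,1\}$ almost everywhere must be constant.
The quantity $X_\infty$ is the average of $\Theta_{\rm c}$ over data pairs.
For unclustered data, $\xi_\infty$ thus has mean zero and variance
\[
 p=\frac{2\sigma^2}{G^2\Nd(\Nd-1)},
\]
which is the Poisson term of K19. For any estimator $\hat\xi$ we set
$v=\E(\hat\xi-\xi_\infty)^2/p$. The next lemma is the unsplit result of
K19, with the remainder controlled.

\begin{lem}\label{lem:LS}
For unclustered data, $\E(\xLS-\xi_\infty)^2\leq C(G_*)/(\Nd\Nr)$. For a
fixed window and bin, $\xLS$ has $v=(2/\Mr+1/\Mr^2)[1+o(1)]$ as
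$\Nd\to\infty$, uniformly in $\Mr\geq1$.
\end{lem}

\pf Let $X=dd-2dr+rr$. Then $X-X_\infty=rr_{\rm c}-2dr_{\rm c}$, where the
subscript means that $\Theta_{\rm c}$ replaces $\Theta$. Distinct pairs are
uncorrelated in these averages, so
\[
 \E(X-X_\infty)^2=\frac{4\sigma^2}{\Nd\Nr}+\frac{2\sigma^2}{\Nr(\Nr-1)} .
\]
Moreover,
\[
 \xLS-\xi_\infty=\frac{X-X_\infty}{d}+\xi_\infty\frac{G-d}{d}.
\]
Since $\xi_\infty$ and $d$ are independent, the last term has mean square
$O(\Nd^{-2}\Nr^{-1})$. This gives the first claim. By the inequality of
\citet{H63} for pair averages, $|rr-G|>N^{-1/3}$ has probability at most
$2\exp(-2\lfloor N/2\rfloor N^{-2/3})$. As $X-X_\infty$ is bounded, we may
replace $d$ by $G$ in the first term with relative error $o(1)$. \done

\subsection{Long and short wavelengths}
\label{sec:waves}

Until Sect.~\ref{sec:bins} the bins are spherical shells. We allow up to
$\Nd$ of them, each with outer radius $r\geq1/\Nd$. The letter $C$ denotes
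constants that depend only on $\rho$, unless we say otherwise.

A ball of radius $r$ has Fourier coefficients
\begin{equation}
 4\pi\,\frac{\sin\omega r-\omega r\cos\omega r}{\omega^3},
 \qquad\omega=2\pi|k| . \label{eq:ball}
\end{equation}
A shell is the difference of two balls, and $|\sin t-t\cos t|\leq2t$.
Hence, whatever the width of the shell,
\begin{equation}
 |\hat\Theta_k|\leq\frac{2r}{|k|^2},\qquad
 \sum_{|k|_\infty>\kappa}\hat\Theta_k^2\leq\frac{Cr^2}{\kappa}.
 \label{eq:decay}
\end{equation}

Choose $\lambda$ with $\log N\leq\lambda\leq N$, and put
\[
 T=\lambda N,\qquad\kappa_0=\lceil T^{1/3}\rceil,\qquad
 \eta=\lambda^{-2/3}+\lambda^{-1}\log^2N .
\]
Note that $T^{-1/3}\leq\lambda^{-2/3}\leq\eta$. Write
$\Theta=\Theta^<+\Theta^>$, where $\Theta^<$ contains the modes with
$|k|_\infty\leq\kappa_0$, and divide $dr$, $rr$, and $G$ in the same way.
Let $D_k$ and $R_k$ be the averages of $e(-k\cdot x)$ over the two
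catalogs. Then
\begin{equation}
 \begin{split}
 dr^<&=\sum_{|k|_\infty\leq\kappa_0}\hat\Theta_k\,
        {\rm Re}\bigl(D_k\overline{R_k}\bigr),\\
 rr^<&=\sum_{|k|_\infty\leq\kappa_0}\hat\Theta_k\,
        \frac{N|R_k|^2-1}{N-1}.
 \end{split} \label{eq:low}
\end{equation}
These sums have $O(T)$ terms. We now show that both remainders are close to
the single number
\[
 G^>=\sum_{|k|_\infty>\kappa_0}\hat\Theta_k|\hat w_k|^2 .
\]

Let $U$ be the average of a real, even kernel $\Phi$ over pairs of $N$
independent points $y_i$. The formula of \citet{H48} gives
\begin{equation}
 \Var U\leq\frac4N\,\E\bigl[\E(\Phi(y_1-y_2)\,|\,y_1)^2\bigr]
 +\frac4{N^2}\,\E\,\Phi(y_1-y_2)^2 . \label{eq:hoef}
\end{equation}
If the points have density at most $\rho$ and $\Phi$ has Fourier
coefficients $a_k$, then Parseval's identity and Eq.~\eqref{eq:pars} turn
this into
\begin{equation}
 \Var U\leq\frac{4\rho^2}{N}\sup_ka_k^2+\frac{4\rho}{N^2}\sum_ka_k^2 .
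 \label{eq:U}
\end{equation}
The same holds on a finite periodic grid, with densities taken relative to
the uniform distribution.

\begin{lem}\label{lem:short}
We have
\begin{align*}
 \E(rr^>-G^>)^2&\leq Cr^2\frac{\eta}{N^2},\\
 \E(dr^>-G^>)^2&\leq Cr^2\Bigl(\frac{\eta}{N^2}
     +\frac{S}{\Nd N\,T^{1/3}}\Bigr).
\end{align*}
\end{lem}

\pf The mean of $rr^>$ is $G^>$. By Eqs.~\eqref{eq:decay} and \eqref{eq:U},
its variance is at most $Cr^2(T^{-4/3}/N+T^{-1/3}/N^2)$, which gives the
first bound.

Given $D$, the count $dr^>$ is an average of $N$ independent terms. Its
conditional mean is $\nu(\Theta^>*w)$, and its conditional variance is at
most $(\rho/N)\sum_{|k|_\infty>\kappa_0}\hat\Theta_k^2|D_k|^2$.
Equation~\eqref{eq:H} gives $\E|D_k|^2\leq2|\hat w_k|^2+2S/\Nd$. The
expected conditional variance is therefore at most
\[
 Cr^2\Bigl(\frac{T^{-4/3}}{N}+\frac{S\,T^{-1/3}}{\Nd N}\Bigr).
\]
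Finally, $G^>=\mu(\Theta^>*w)$, so Eq.~\eqref{eq:H} also gives
\[
 \E\bigl[\nu(\Theta^>*w)-G^>\bigr]^2
 \leq\frac{S\rho}{\Nd}\int(\Theta^>*w)^2
 \leq\frac{Cr^2S}{\Nd T^{4/3}} .
\]
Adding the two contributions and using $T\geq N$ completes the proof. \done

It remains to find $G^>$ to better than $1/N$. Neglecting it leaves an
error that we can bound only by $2r\rho T^{-2/3}$. To push this bound down
to $1/N$ we must reach wavenumbers of order $N^{1/2}$, that is, $N^{3/2}$
modes. We shall sample these modes instead of summing them.

\section{Sampled Fourier modes}
\label{sec:modes}

\subsection{Construction}

Let $\kappa_j=2^j\kappa_0$, and let $J\geq0$ be the least integer with
$\kappa_J\geq(N^2T)^{1/6}$. For $0\leq j<J$, band $j$ consists of the modes
with $\kappa_j<|k|_\infty\leq2\kappa_j$, and $G_j$ is its contribution to
$G^>$. Choose a prime $P=P_j$ with $8\kappa_j<P\leq16\kappa_j$. Then
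\begin{equation}
 P^3\geq T,\qquad P\leq16N^{2/3},\qquad
 P^2\leq256(N^2T)^{1/3}\leq256T . \label{eq:P}
\end{equation}
We identify the band with a subset of $\F_P^3$, the triples of integers
modulo $P$. Each band is treated in three steps, with fresh random numbers.

\paragraph{Rounding.}
Write $P=2Q-1$, and let $F(t)=\sum_{|l|<Q}(1-|l|/Q)e(lt)\geq0$ be the
Fej\'er kernel. Independently for each coordinate $y$ of each random point,
replace $y$ by $g\in\F_P$ with probability $F(g/P-y)/P$. These
probabilities sum to one. For $|k|<Q$, summing over $g$ shows that
$e(-kg/P)$ has conditional mean $(1-|k|/Q)e(-ky)$, so there is no aliasing.
The rounded points $g_1,\dots,g_N\in\F_P^3$ are independent. Their common
law $q$ satisfies
\begin{equation}
 q(g)\leq\frac{\rho}{P^3},\qquad
 \hat q_k:=\sum_gq(g)e(-k\cdot g/P)=\phi_k\hat w_k \label{eq:q}
\end{equation}
for $k$ in the band, where $\phi_k=\prod_{i=1}^3(1-|k_i|/Q)\geq1/8$.

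Set $a_k=\hat\Theta_k/\phi_k^2$ in the band and $a_k=0$ elsewhere. Then
\begin{equation}
 G_j=\sum_ka_k|\hat q_k|^2,\qquad|a_k|\leq Cr/P^2 . \label{eq:a}
\end{equation}
An unbiased estimate of $|\hat q_k|^2$ is
\[
 U_k=\frac{|\sum_ie(-k\cdot g_i/P)|^2-N}{N(N-1)} .
\]

\paragraph{Pilot spectrum.}
A few modes may hold most of the power, and a blind sample would miss them.
The following lemma, proved in Appendix~\ref{app:pilot}, finds them.

\begin{lem}\label{lem:pilot}
From $g_1,\dots,g_N$ one can compute, in $O(N\log N+P^2\log^2N)$
operations, numbers $z_k\in[0,1]$, at most $N$ of them nonzero, such that
\[
 \E\sum_{k\in\F_P^3}\bigl(|\hat q_k|^2-z_k\bigr)^2\leq C\,\frac{P\log N}{N}.
\]
\end{lem}

\paragraph{Random slab.}
A random slab of thickness $m$ is the set
\[
 \Sigma=\bigl\{k\in\F_P^3:\ u\cdot k-c\in\{0,\dots,m-1\}\bigr\},
\]
where $u\in\F_P^3\setminus\{0\}$ and $c\in\F_P$ are independent and
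uniform. Its structure allows FFTs, and it has the variance of a simple
random sample.

\begin{lem}\label{lem:slab}
Let $\theta=m/P\leq1$. For any complex function $h$ on $\F_P^3$, the sum
$\theta^{-1}\sum_{k\in\Sigma}h(k)$ has mean $\sum_kh(k)$ and variance at
most $\theta^{-1}\sum_k|h(k)|^2$.
\end{lem}

\pf Each $k$ lies in $\Sigma$ with probability $\theta$. For $k\neq k'$,
the variable $u\cdot k-c$ is uniform and independent of $u$, and the law of
$u\cdot(k'-k)$ does not depend on the pair. All pairs thus have the same
inclusion probability $\theta_2$. Since $|\Sigma|=\theta P^3$ is fixed,
$\theta_2=\theta(\theta P^3-1)/(P^3-1)\leq\theta^2$. The variance is
$\theta^{-2}[(\theta-\theta_2)\sum|h|^2+(\theta_2-\theta^2)|\sum h|^2]$,
and the bound follows. \done

We take $m=\lceil T/P^2\rceil$. By Eq.~\eqref{eq:P}, $m\leq P$,
$|\Sigma|=O(T)$, and $\theta^{-1}\leq P^3/T$. Our estimate for the band is
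\begin{equation}
 \tilde G_j=\sum_ka_kz_k+\frac1\theta\sum_{k\in\Sigma}a_k(U_k-z_k).
 \label{eq:Gj}
\end{equation}
With $\tilde G^>=\sum_{j<J}\tilde G_j$, the new counts and the new
estimator are
\begin{equation}
 \begin{gathered}
 \tdr=dr^<+\tilde G^>,\qquad\trr=rr^<+\tilde G^>,\\
 \tilde\xi=\frac{dd-2\,\tdr+\trr}{\max(\trr,G_*)} .
 \end{gathered} \label{eq:est}
\end{equation}

\subsection{Bias and variance of the new estimator}

\begin{thm}\label{thm:counts}
The counts $\tdr$ and $\trr$ can be computed for all bins together in
$O(\lambda\Nr\log^2\Nr)$ expected operations. For each bin,
\begin{align*}
 \E(\trr-rr)^2&\leq Cr^2\frac{\eta}{\Nr^2},\\
 \E(\tdr-dr)^2&\leq Cr^2\Bigl(\frac{\eta}{\Nr^2}
     +\frac{S}{\Nd\Nr T^{1/3}}\Bigr).
\end{align*}
\end{thm}

\pf The operations are counted in Appendix~\ref{app:cost}. By
Lemma~\ref{lem:short}, it suffices to show that
$\E(\tilde G^>-G^>)^2\leq Cr^2\eta/N^2$. Put $V_j=\sum_ka_kU_k$ in band
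$j$. Then
\[
 \tilde G^>-G^>=\sum_{j<J}(\tilde G_j-V_j)+\sum_{j<J}(V_j-G_j)
 -\sum_{|k|_\infty>\kappa_J}\hat\Theta_k|\hat w_k|^2 .
\]
By Eqs.~\eqref{eq:pars} and \eqref{eq:decay}, the last sum has modulus at
most $2r\rho\kappa_J^{-2}\leq2r\rho\lambda^{-1/3}/N$.

Each $V_j$ is a pair average with mean $G_j$. By Eqs.~\eqref{eq:U} and
\eqref{eq:a}, its standard deviation is at most
$Cr(P_j^{-2}N^{-1/2}+P_j^{-1/2}N^{-1})$. These bounds decrease
geometrically in $j$. By the triangle inequality, the middle sum has mean
square at most $Cr^2T^{-1/3}/N^2$.

For the first sum, condition on the rounded points and pilot spectra of all
bands. The terms are then independent, and by Lemma~\ref{lem:slab} they
have mean zero and variance at most $(P^3/T)\sum_ka_k^2(U_k-z_k)^2$.
Equation~\eqref{eq:hoef} gives $\Var U_k\leq4|\hat q_k|^2/N+4/N^2$, and
$\sum_k|\hat q_k|^2\leq\rho$. Together with Lemma~\ref{lem:pilot}, this
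yields
\[
 \E\sum_k(U_k-z_k)^2\leq C\Bigl(\frac{P\log N}{N}+\frac{P^3}{N^2}\Bigr).
\]
No independence between $U_k$ and $z_k$ is needed here. Hence
\[
 \E(\tilde G_j-V_j)^2\leq
 Cr^2\Bigl(\frac{\log N}{NT}+\frac{P_j^2}{N^2T}\Bigr).
\]
There are $O(\log N)$ bands, and $\sum_jP_j^2\leq C(N^2T)^{1/3}$. The total
is at most $Cr^2N^{-2}(\lambda^{-1}\log^2N+\lambda^{-2/3})$, as required.
\done

The rounding and the slabs introduce no bias. The bias of $\trr$ is the
omitted tail, at most $2r\rho\lambda^{-1/3}/\Nr$, and is included in the
bounds above.

\begin{thm}\label{thm:main}
Take $\lambda=\log^3\Nr$, so that $\tdr$ and $\trr$ cost
$O(\Nr\log^5\Nr)$ expected operations.

(a) For any data satisfying Eq.~\eqref{eq:H},
\[
 \E(\tilde\xi-\xLS)^2\leq C(\rho,G_*)\Bigl(\frac1{\Nr^2\log\Nr}
 +\frac{S}{\Nd\Nr^{4/3}\log\Nr}\Bigr).
\]

(b) For unclustered data and a fixed window and bin, as $\Nd\to\infty$ and
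uniformly in $\Mr\geq1$, both $\E(\tilde\xi-\xi_\infty)^2$ and
$\E\tilde\xi^2-p$ equal
\[
 \Bigl(\frac2{\Mr}+\frac1{\Mr^2}\Bigr)\,p\,[1+o(1)] .
\]
\end{thm}

\pf Write $\tilde\xi=\tilde X/\tilde d$ as in Eq.~\eqref{eq:est}. Then
$\tilde\xi-\xLS=[\tilde X-X+\xLS(d-\tilde d)]/\tilde d$. Since
$|\xLS|\leq2/G_*$ and $|d-\tilde d|\leq|rr-\trr|$,
\begin{equation}
 |\tilde\xi-\xLS|\leq\frac{2|\tdr-dr|+(1+2/G_*)|\trr-rr|}{G_*}.
 \label{eq:ratio}
\end{equation}
Theorem~\ref{thm:counts}, with $\eta\leq2/\log N$, gives (a). For $S=1$ the
bound in (a) is $o(1/(\Nd\Nr))$, so Lemma~\ref{lem:LS} gives the first
statement in (b).

For the second, we must bound the cross term
$\E[(\tilde\xi-\xi_\infty)\xi_\infty]$. Condition on everything except $D$.
Then $\tilde X-X_\infty$ is a constant plus an average over single
galaxies, and is thus uncorrelated with $X_\infty$. The cross term is
therefore $p\,[\E(G/\tilde d)-1]$. Now $\E(\trr-G)$ and $\E(\trr-G)^2$ are
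both $O(1/N)$, and $0\leq\tilde d-\trr\leq2(\trr-G)^2/G$. The identity
$G/\tilde d-1=(G-\tilde d)/G+(G-\tilde d)^2/(G\tilde d)$ then shows that
the cross term is $O(p/\Nr)=o(p/\Mr)$. \done

Part (a) applies to clustered data. By the Cauchy--Schwarz inequality, it
also controls the change in the covariance between bins.

The same method can replace the $dd$ count. Suppose that, given a density
field, the galaxies are independent draws from a density bounded by
$\rho'$. The first bound of Theorem~\ref{thm:counts} then applies
conditionally to $D$ in place of $R$. It gives $dd$ with mean square error
at most $C(\rho')/(\Nd^2\log\Nd)$. For fixed $\Mr$, $S$, and $\rho'$, the
\emph{whole} LS estimate is thus reproduced to $o(1/\Nd)$ in root mean
square, in $O(\Nd\log^5\Nd)$ expected operations.

\subsection{Optimal relation between cost and variance}

Theorem~\ref{thm:main} proves Eq.~\eqref{eq:new}. To compare it with
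other methods, we grant them unlimited computation and charge only for
access to the window. An access is either an independent draw from $w$ or
an evaluation of $w$ at a point. The points may be chosen adaptively, using
the data.

\begin{thm}\label{thm:lower}
Fix a window $w_0$ and a bin of any shape with $0<G(w_0)<1$. There are
$c,N_0>0$ with the following property. If $W\geq\Nd\geq N_0$, then for
every method $\hat\xi$ that makes at most $W$ accesses there is a window
$w$, with $\frac12w_0\leq w\leq\frac32w_0$, for which unclustered data give
\[
 \E(\hat\xi-\xi_\infty)^2\geq\frac{c}{\Nd W}.
\]
\end{thm}

The proof is in Appendix~\ref{app:lower}. Since $p$ is of order
$\Nd^{-2}$, the theorem says that $vW\geq c'\Nd$. On the same class of
windows, with $G_*=G(w_0)/8$, Lemma~\ref{lem:LS} and
Theorem~\ref{thm:main}(a) bound our mean square error uniformly by a
constant times $1/(\Nd\Nr)$. Our method is thus optimal up to the factor
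$\log^5\Nr$ in cost, for every $\Mr\geq1$.

The lower bound covers glasses and low-discrepancy sequences that are built
by evaluating the window. It is a worst-case statement, and does not
exclude faster convergence for simple geometries.

\section{Bins of general shape}
\label{sec:bins}

The results of K19 also cover two- and three-dimensional bins of the
separation vector, for which Eq.~\eqref{eq:decay} can fail. For these we
count most pairs on a mesh and sample those near the edge of the bin. This
is a form of stratified integration \citep{Ha66}; see \citet{HGI07} for
sampling within tree-based pair sums.

Divide the torus into cells of side $h=1/\lceil N^{1/3}\rceil$. Two points
whose cells differ by an offset $b$ have separation in the cube
$hb+(-h,h)^3$. Call $b$ interior if this cube lies in the bin, and let
$\mathcal O$ be the set of offsets whose cube meets both the bin and its
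complement. We assume that an offset or a separation can be classified in
constant time, and that $|\mathcal O|\leq Ah^{-2}$. This holds for shells,
wedges, cylinders, and boxes.

\begin{thm}\label{thm:bins}
For $B$ such bins and arbitrary data, one can compute $\tdr$ and $\trr$ in
$O(\Nr\log\Nr+B\Nr)$ operations so that their means given both catalogs are
exactly $dr$ and $rr$, and
\[
 \E(\tdr-dr)^2+\E(\trr-rr)^2\leq CA^2\Nr^{-5/3}.
\]
For unclustered data with $\Nd\to\infty$ and $\Nr/\Nd^{3/2}\to\infty$, the
resulting estimator has $v=[2+o(1)]/\Mr$.
\end{thm}

\pf FFTs of the cell counts give the number of pairs at every offset, from
which we remove the self-pairs. Summing over interior offsets gives their
contribution exactly, in $O(N)$ operations per bin.

For the rest of $dr$, choose a galaxy $x$ and an offset $b\in\mathcal O$
uniformly. Let $n$ be the number of random points in the cell at offset $b$
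from that of $x$. Choose one of them, $y$, uniformly, and record
$|\mathcal O|\,(n/N)\,\Theta(y-x)$, or zero if $n=0$. Given the catalogs,
the mean of this record is the contribution of $\mathcal O$ to $dr$.

Given $x$ and $b$, the count $n$ is binomial with success probability at
most $\rho h^3\leq\rho/N$, so $\E n^2\leq2\rho^2$. The record therefore has
mean square at most $2\rho^2A^2h^{-4}N^{-2}\leq CA^2N^{-2/3}$. Averaging
$N$ conditionally independent records gives the bound. For $rr$, choose $x$
from $R$, exclude it from $n$ and from the choice of $y$, and divide by
$N-1$.

The last claim follows from Eq.~\eqref{eq:ratio} and Lemma~\ref{lem:LS},
because $\Nr^{-5/3}=o(1/(\Nd\Nr))$ in the stated range. \done

For a fixed set of bins this gives $vW=O(\Nd\log\Nr)$, within one logarithm
of Theorem~\ref{thm:lower}. The range $\Nr\gg\Nd^{3/2}$ includes every
budget at which the split method can be run, since that method needs at
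least of order $\Nd^2$ operations.

\section{Conclusions}
\label{sec:concl}

The split method is optimal among ways of splitting a random catalog, but
much less work suffices. For radial bins and any bounded window, the
variance of the unsplit LS estimator can be reached with $O(\Nr\log^5\Nr)$
operations on the random catalog. The product of work and added variance
falls from order $\Nd^2$ to order $\Nd$, up to logarithms, and order $\Nd$
cannot be beaten in the worst case. For general bins the same conclusion
holds, with unbiased counts, once $\Nr\gg\Nd^{3/2}$.

These results are theoretical. We have not tested the methods on mock
catalogs or optimized the constants, and the bounds alone do not establish
a saving at present survey sizes. We have treated unweighted objects and
bins that depend only on the separation vector. It remains open whether the
logarithms can be removed, and whether general bins admit near-linear cost
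at fixed $\Mr$.

\appendix

\section{Derivation of the pilot spectrum}
\label{app:pilot}

We prove Lemma~\ref{lem:pilot}. Let $\ell$ be the least odd integer with
$\ell\geq10\log_2N$, so that $\ell\leq16\log N$. Put
\[
 \tau=C_0\,\rho\sqrt{P\log N/N},
\]
where $C_0$ is a large absolute constant.

\paragraph{Algorithm.}
Draw $\ell$ independent planes $\Pi=\{g:u\cdot g=c\}$, that is, random
slabs of thickness one, now in position space. For each plane define
\begin{align*}
 Z(k)&=\frac PN\sum_{i:\,g_i\in\Pi}e(-k\cdot g_i/P),\\
 Z^0(k)&=P\sum_{g\in\Pi}q(g)\,e(-k\cdot g/P).
\end{align*}
The second quantity is used only in the analysis. Both moduli are constant
on each of the $P^2$ lines $\{k+tu:t\in\F_P\}$. If $v_1,v_2$ is a basis of
$u^\perp$, these lines are labeled by $(k\cdot v_1,k\cdot v_2)$, and one
$P\times P$ FFT gives $|Z|$ on all of them.

For each plane, list all modes on the lines where $|Z|>2\tau$. If the lists
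would have more than $N$ entries in total, stop and return $z=0$.
Otherwise, let $\bar Z_k$ be the median of the $\ell$ values $|Z(k)|$. For
listed modes with $\bar Z_k>2\tau$, set $z_k=\min(\bar Z_k,1)^2$. Set all
other $z_k$ to zero. Every mode with $\bar Z_k>2\tau$ is listed.

The transforms cost $O(\ell(N+P^2\log P))$ operations. Sorting the lists
and finding the medians cost $O(N\log N)$.

\paragraph{A likely event.}
Given $\Pi$, the difference $Z(k)-Z^0(k)$ is a sum of $N$ independent
centered terms of modulus at most $2P/N$. Their total variance is at most
$(P^2/N)\,q(\Pi)\leq\rho P/N$. Equation~\eqref{eq:P} gives
$\tau\leq5C_0\rho$. Bernstein's inequality for the real and imaginary parts
then yields
\[
 \Pr\bigl(|Z(k)-Z^0(k)|>\tau/2\bigr)
 \leq4\exp\Bigl(-\frac{N\tau^2}{32P(\rho+\tau/6)}\Bigr)\leq4N^{-10}
\]
when $C_0$ is large enough.

By Lemma~\ref{lem:slab}, $Z^0(k)$ has mean $\hat q_k$ and variance at most
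$P\sum_gq(g)^2\leq\rho/P^2\leq\rho P/N$. By Chebyshev's inequality,
$|Z^0(k)-\hat q_k|>\tau/2$ has probability at most $1/16$. The probability
that this happens for more than half of the planes is at most
$2^\ell16^{-\ell/2}\leq N^{-10}$.

There are $P^3=O(N^2)$ modes. Outside an event of probability $O(N^{-7})$,
we therefore have
\begin{equation}
 |Z(k)-Z^0(k)|\leq\tau/2,\qquad
 \bigl|\bar Z_k-|\hat q_k|\bigr|\leq\tau \label{eq:good}
\end{equation}
for all modes and all planes.

\paragraph{Length of the lists.}
Parseval's identity on a plane gives
\[
 \sum_{\rm lines}|Z^0|^2=P^4\sum_{g\in\Pi}q(g)^2\leq\rho^2 .
\]
Under Eq.~\eqref{eq:good}, a listed line has $|Z^0|>\tau$. The lists thus
contain at most $\ell P\rho^2/\tau^2\leq16N/C_0^2\leq N$ entries, and the
algorithm does not stop early.

\paragraph{Error.}
Assume Eq.~\eqref{eq:good}. If $\bar Z_k>2\tau$, then $|\hat q_k|>\tau$ and
\[
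 \bigl||\hat q_k|^2-z_k\bigr|\leq\tau(2|\hat q_k|+\tau)
 \leq3\tau|\hat q_k| .
\]
Otherwise $z_k=0$ and $|\hat q_k|\leq3\tau$, so the same final bound holds.
Squaring and summing gives at most $9\tau^2\rho$. On the exceptional event
the sum is at most $P^3$, which contributes $O(N^{-5})$ to the expectation.
\done

\section{Operation count}
\label{app:cost}

An FFT of any length $n$ costs $O(n\log n)$ \citep{Bl70}. We also use two
forms of the nonuniform FFT \citep{DR93,PST01}. Both have error at most
$\epsilon\sum_i|c_i|$.
\begin{enumerate}
\item For $n$ points $t_i$ in a fixed dimension $s$, all sums
$\sum_ic_ie(-k\cdot t_i)$ with $|k|_\infty\leq m$ cost
$O(m^s\log2m+n\log^s(1/\epsilon))$.
\item For $n$ frequencies $\omega_i\in[-n,n]$, the sums
$\sum_ic_i{\rm e}^{{\rm i}\omega_it}$ at $n$ points $t\in[0,1]$ cost
$O(n\log n+n\log(1/\epsilon))$.
\end{enumerate}
We take $\epsilon$ to be a sufficiently high fixed power of $1/N$. The
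approximated quantities enter the counts polynomially, with coefficients
bounded by powers of $N$, and are not used in any threshold. Their errors
are therefore absorbed in Theorem~\ref{thm:counts}.

\paragraph{Long wavelengths.}
The first form gives all $D_k$ and $R_k$ in Eq.~\eqref{eq:low} in
$O(T\log T+N\log^3N)$ operations.

\paragraph{Rounding.}
We have $F(t)=\sin^2(\pi Qt)/(Q\sin^2\pi t)$, so the $i$th nearest grid
node has probability $O(i^{-2})$. Scanning the nodes outward samples one
coordinate in $O(\log P)$ expected steps. The cost is $O(N\log N)$ per
band.

\paragraph{Slab.}
Choose a basis $v_1,v_2$ of $u^\perp$ and a vector $v_3$ with
$u\cdot v_3=1$. The slab consists of the modes
\[
 k=\alpha v_1+\beta v_2+(c+t)v_3,\qquad\alpha,\beta\in\F_P,\quad0\leq t<m .
\]
Group the rounded points by $(v_1\cdot g_i,v_2\cdot g_i)$. In each of the
$P^2$ groups, a one-dimensional transform of the first form gives the sums
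of $e(-(c+t)v_3\cdot g_i/P)$ for all $t$. For each $t$, a $P\times P$ FFT
over the groups then gives $\sum_ie(-k\cdot g_i/P)$ for all
$\alpha,\beta$. As $mP^2=O(T)$, the cost is $O(T\log T)$ per band.

\paragraph{All bins at once.}
Equations~\eqref{eq:low} and \eqref{eq:Gj} express each count as a linear
combination of the $\hat\Theta_k$. It has $O(T\log N)$ terms, whose
coefficients do not depend on the bin. We collect the terms by the integer
$|k|^2=O(T)$ and treat $k=0$ directly. By Eq.~\eqref{eq:ball}, two
transforms of the second form then evaluate the count at all bin edges, in
$O(T\log T)$ operations.

There are $O(\log N)$ bands, and $\sum_jP_j^2=O(T)$. Including the pilot
spectra, and using $\lambda\geq\log N$, the total is $O(T\log^2N)$. \done

\section{Derivation of the lower bound}
\label{app:lower}

We prove Theorem~\ref{thm:lower}. Constants here may depend on $w_0$ and on
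the bin. Let $\mu_0$ be the measure of $w_0$, and regard the kernel
$\Theta_{\rm c}$ of $w_0$ as a self-adjoint operator on $L^2(\mu_0)$.

\paragraph{Choice of windows.}
Since $\sigma>0$, some function $\Theta_{\rm c}\chi$ is nonzero, and it has
mean zero. Choose sets $A$ and $A'$ of equal positive $\mu_0$-measure on
which it is positive and negative, respectively. Put $\varphi=1_A-1_{A'}$
and $\psi=\Theta*(\varphi w_0)$. Then
$\mu_0(\chi\,\Theta_{\rm c}\varphi)>0$. As
$\Theta_{\rm c}\varphi=\psi-\mu_0(\psi)$, the function $\psi$ has positive
variance under $\mu_0$.

Divide $A$ and $A'$ into $H$ cells each, $A_j$ and $A'_j$, all of equal
measure. For signs $s_j=\pm1$, define the probability density
\[
 w_s=w_0\Bigl[1+\frac12\sum_{j=1}^Hs_j\,(1_{A_j}-1_{A'_j})\Bigr].
\]
Let $\delta=1/(8\sqrt W)$. Under the law $\Pr_\pm$, the signs are
independent with mean $\pm\delta$, and the method is run with window $w_s$.
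The mean windows are $w_\pm=w_0(1\pm\delta\varphi/2)$. Write
$\xi_\pm=X_\pm/G_\pm$ for the value of $\xi_\infty$ computed from $D$ and
$w_\pm$. All these windows have $G\geq G(w_0)/4$.

\paragraph{The two laws are close.}
An evaluation of $w_s$ reads at most one sign. So does a draw from $w_s$:
first choose an index $j$, or the complement of $A\cup A'$, with
probabilities that do not depend on $s$, and then use $s_j$ to choose
between $A_j$ and $A'_j$. The data and the output are thus generated from
at most $\Nd+W\leq2W$ independent signs, taken in the order of first use,
and from randomness common to both laws.

Each sign contributes a relative entropy
$\delta\log[(1+\delta)/(1-\delta)]\leq3\delta^2$. By Pinsker's inequality,
the two laws of $(D,\hat\xi)$ differ in total variation by at most
$\sqrt{3W\delta^2}<1/4$.

\paragraph{The limit of small cells.}
Let $H\to\infty$ with $\Nd$ and $W$ fixed. For every $x$, the function
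$Y=\Theta*(w_s-w_\pm)$ satisfies $\E_\pm Y(x)^2\leq1/H$. Also
\[
 |G(w_s)-G_\pm|\leq3\mu_0(|Y|),\qquad
 \E_\pm\nu(|Y|)\leq\tfrac32\,\E_\pm\mu_0(|Y|).
\]
Hence $\xi_\infty-\xi_\pm\to0$ in $\Pr_\pm$-probability. With probability
tending to one, no two galaxies use the same sign. The law of $D$ under
$\Pr_+$ therefore converges in total variation to that of independent draws
from $w_+$.

\paragraph{The two answers are far apart.}
Direct expansion gives
\[
 X_+-X_-=-2\delta\,[\nu(\psi)-\mu_0(\psi)],\qquad
 G_+-G_-=2\delta\,\mu_0(\psi),
\]
and
\[
 \xi_+-\xi_-=\frac{X_+-X_-}{G_-}+X_+\frac{G_--G_+}{G_+G_-}.
\]
For independent draws from $w_+$ we have $\E X_+^2=O(\Nd^{-2})$, so the
last term has root mean square $O(\delta/\Nd)$. The function $\psi$ is
bounded, and its variance under $w_+$ is at least half that under $w_0$. By
the Berry--Esseen theorem there is a $c_1>0$ such that, for large $\Nd$,
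\[
 |\nu(\psi)-\mu_0(\psi)|\geq c_1/\sqrt{\Nd}
\]
with probability at least $15/16$, uniformly in $\delta$. Consequently
$|\xi_+-\xi_-|\geq\Delta:=c_1\delta/\sqrt{\Nd}$ with probability at least
$7/8$ for $\Nd\geq N_0$.

\paragraph{Conclusion.}
Let $E_\pm$ be the event $|\hat\xi-\xi_\pm|\geq\Delta/2$. One of the two
occurs whenever $|\xi_+-\xi_-|\geq\Delta$. Therefore
\[
 \Pr\nolimits_+(E_+)+\Pr\nolimits_-(E_-)
 \geq\Pr\nolimits_+(E_+\cup E_-)-\tfrac14\geq\tfrac58-o(1)
\]
as $H\to\infty$. For large $H$, one of the two laws thus gives
$|\hat\xi-\xi_\infty|\geq\Delta/4$ with probability at least $1/5$. Some
choice of signs then has
\[
 \E(\hat\xi-\xi_\infty)^2\geq\frac{\Delta^2}{80}
 =\frac{c_1^2}{5120\,\Nd W},
\]
which proves the theorem. \done

\end{document}
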